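\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\ii}{\boldsymbol{i}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\relu}{\mathtt{ReLU}}

\begin{document}

\title{A Universal Approximation Theorem for Hypercomplex-Valued Neural Networks without Negative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Universal Approximation without Negative Weights}
\institute{}
\maketitle

\begin{abstract}
Single hidden layer networks on a non-degenerate hypercomplex algebra are known to approximate all continuous functions on compact sets when their weights are unrestricted. This paper determines exactly when this property survives if the hidden and output weights are confined to convex cones. The main case is that of weights with non-negative components, for which real, complex, and tessarine-valued networks with the split ReLU or logistic function are not universal. We prove that networks on quaternions, on the higher Cayley--Dickson algebras, and on all non-commutative non-degenerate Clifford algebras remain universal. To this end, we introduce the sign index of an algebra, compute it from the multiplication table, and show that all its possible values occur. For smooth activation functions, the restricted networks also attain the classical approximation rate whenever they are universal.
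\end{abstract}

\section{Introduction}

A neural network builds a complicated function by adding the outputs of many simple units. Universal approximation theorems guarantee that no continuous function is out of reach of this construction. Cybenko proved such a theorem for sigmoid activation functions \cite{cybenko}, and Leshno et al.\ showed that polynomials are the only continuous activation functions for which it fails \cite{leshno}.

Versions for complex numbers, quaternions, and Clifford algebras followed \cite{arena97,arena98,buchholz}. Vital, Vieira, and Valle brought them together in one theorem, valid for every non-degenerate hypercomplex algebra \cite{vital}, whose proof appeared in \cite{valle}. The proof makes a hypercomplex-valued network imitate real-valued ones. Consequently, it uses weights of both signs, and its conclusion does not distinguish one non-degenerate algebra from another.

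Sign restrictions are nevertheless natural, both in models with excitatory connections only and as a means of making networks interpretable \cite{chorowski,wang}. Over the real numbers they destroy universality, because non-negative weights and a non-decreasing activation function produce monotone functions. A hypercomplex multiplication table, however, has minus signs of its own. This paper determines when they can take the place of negative weights.

Our main result, Theorem \ref{thm:main}, is a necessary and sufficient condition for universality with weights in prescribed convex cones. The theorem of \cite{vital} is the case in which both cones are the whole algebra. For non-negative weights, the condition involves a single number $\kappa(\HH)\in\{0,1,\ldots,\infty\}$ attached to the multiplication table. Under a mild hypothesis on the activation function, the networks are universal if and only if none of its derivatives of order $m\geq\kappa(\HH)$ has constant sign. We find $\kappa=0$ for complex numbers and tessarines. We find $\kappa=\infty$ for quaternions, octonions, and non-commutative non-degenerate Clifford algebras, so that on these algebras the theorem of \cite{vital} holds with no negative weight component at all.

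Section \ref{sec:review} fixes the algebraic notation, and Section \ref{sec:literature} discusses earlier approximation theorems. Section \ref{sec:main} contains the new results and their proofs. Section \ref{sec:conclusion} comments on their scope.

\section{A short review of hypercomplex algebras}\label{sec:review}

We use the framework of \cite{kantor,vital}. A hypercomplex algebra $\HH$ is a real vector space with a basis $\ii_0=1,\ii_1,\ldots,\ii_n$ and a bilinear product for which $1$ is a two-sided identity. The product need not be associative or commutative. We write $x=\sum_k x_k\ii_k$, $\ip{x}{y}=\sum_k x_ky_k$, and $|x|=\ip{x}{x}^{1/2}$. The non-negative elements form the set
\[
\HH_+=\{x\in\HH : x_0,\ldots,x_n\geq0\}.
\]
A cone is a non-empty set closed under multiplication by non-negative reals.

The $k$th component of the product $yx$ is a bilinear form. Hence there are matrices $M_0,\ldots,M_n$ such that
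\[
yx=\sum_{k=0}^n\ip{M_ky}{x}\,\ii_k .
\]
The algebra is \emph{non-degenerate} if every $M_k$ is invertible \cite{vital}. We extend the inner product to $\HH^N$ and let $M_k$ act on $\HH^N$ entry by entry. Then $\vy^T\cdot\vx$, the sum of the products of corresponding entries of $\vy,\vx\in\HH^N$, has $k$th component $\ip{M_k\vy}{\vx}$.

Most algebras used in neural networks have a table of a special form.

\begin{definition}[Monomial Algebra]
The algebra $\HH$ is monomial if $\ii_a\ii_b=\pm\ii_{a\circ b}$ for all $a,b$, where the table of $\circ$ is a Latin square. Its sign matrix $S$, with entries in the two-element field $\mathbb{F}_2$, is defined by
\[
\ii_a\ii_b=(-1)^{S_{kb}}\ii_k,\quad\text{where $a$ is the unique index with } a\circ b=k .
\]
\end{definition}

In a monomial algebra each $M_k$ is a signed permutation matrix, so the algebra is non-degenerate.

\begin{example}\label{ex:small}
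The real, complex, and hyperbolic numbers, the tessarines, the Klein four-group algebra, and the hyperbolic quaternions are monomial; see \cite{vital} for their products. So are the quaternions, whose sign matrix is
\begin{equation}\label{eq:Squat}
S=\begin{bmatrix}0&1&1&1\\0&0&1&0\\0&0&0&1\\0&1&0&0\end{bmatrix}.
\end{equation}
\end{example}

\begin{example}\label{ex:CD}
By the Cayley--Dickson algebras we mean the standard sequence of complex numbers, quaternions, octonions, sedenions, and so on. They are monomial in their usual bases. Distinct hyperimaginary units anticommute, and $(x\ii_b)\ii_b=-x$ for all $x$ and all $b\neq0$ \cite{schafer}.
\end{example}

\begin{example}\label{ex:Cl}
The Clifford algebra $C\ell_{p,q}$ has anticommuting generators $e_1,\ldots,e_r$, where $r=p+q$ and $e_s^2=(-1)^{\eta_s}$. We use the ordered basis $\ii_a=e_1^{a_1}\cdots e_r^{a_r}$, indexed by $a\in\mathbb{F}_2^r$. Reordering the factors of a product gives (cf.\ \cite{albuquerque})
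\[
\ii_a\ii_b=(-1)^{F(a,b)}\ii_{a+b},\qquad F(a,b)=\sum_{s>t}a_sb_t+\sum_s\eta_sa_sb_s .
\]
Thus $C\ell_{p,q}$ is monomial. It is non-commutative exactly when $r\geq2$.
\end{example}

\section{Earlier Approximation Theorems}\label{sec:literature}

\subsection{Real-valued case}

For a continuous $\psi:\RR\to\RR$, the single hidden layer networks with activation function $\psi$ are dense on all compact sets if and only if $\psi$ is not a polynomial \cite{leshno}. For smooth $\psi$ with no derivative vanishing at a suitable point, Mhaskar showed that $M$ neurons approximate functions of $d$ variables and smoothness $r$ with error $O(M^{-r/d})$ \cite{mhaskar}. For the logistic function, the error cannot be of smaller order than $(M\log M)^{-r/d}$ in the worst case \cite{maiorov}. See \cite{pinkus99} for a survey.

We borrow three techniques from these works: the Hahn--Banach argument of \cite{cybenko}, smoothing by averaging over the bias as in \cite{leshno}, and the reproduction of polynomials with small weights as in \cite{mhaskar}. Pinkus studied density for linear spaces invariant under translations and dilations \cite{pinkus96}. Lemma \ref{lem:criterion} below takes the same point of view for convex cones of functions.

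\subsection{Hypercomplex-valued case}

The split activation function of $\psi$ is $\psi_\HH(x)=\sum_k\psi(x_k)\ii_k$. A hypercomplex-valued multilayer perceptron ($\HH$MLP) with $M$ hidden neurons is a function
\begin{equation}\label{eq:hmlp}
\mathcal{N}(\vx)=\sum_{i=1}^M\alpha_i\,\psi_\HH(\vy_i^T\cdot\vx+\theta_i),\qquad\vx\in\HH^N,
\end{equation}
with output weights $\alpha_i\in\HH$, hidden weights $\vy_i\in\HH^N$, and biases $\theta_i\in\HH$. For a compact $K\subset\HH^N$, let $\mathcal{C}(K)$ be the space of continuous functions $K\to\HH$ with the uniform norm $\|\cdot\|_K$.

\begin{theorem}[Vital, Vieira, and Valle \cite{vital}]\label{thm:source}
Let $\HH$ be non-degenerate, and let $\psi$ be continuous and discriminatory in the sense of \cite{cybenko}, with $\psi(t)\to0$ as $t\to-\infty$. Then the networks \eqref{eq:hmlp} are dense in $\mathcal{C}(K)$ for every compact $K\subset\HH^N$.
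\end{theorem}

The journal version \cite{valle} also treats real output weights, and the result is stated for continuous non-polynomial $\psi$ in \cite{ghost}. For complex numbers, Voigtlaender characterized the universal activation functions, split or not \cite{voigtlaender}. These results allow weights of both signs.

\subsection{Sign-constrained case}

Real-valued networks with non-negative weights are a standard model for monotone functions \cite{daniels}. With a non-decreasing activation function they are not universal at any depth, which Wang et al.\ proposed as a reason for the existence of inhibitory connections \cite{wang}. We know of no earlier approximation theorem for hypercomplex-valued networks under sign restrictions.

\section{Universal Approximation Theorem for Networks with Restricted Weights}\label{sec:main}

The output weights will lie in a cone $A\subset\HH$, and the entries of the hidden weights in a cone $Y\subset\HH$. We first study the algebraic objects that decide universality and then turn to the networks. Let $\mathcal{P}_m(\HH^N)$ be the space of maps $Q:\HH^N\to\HH$ whose components $Q_0,\ldots,Q_n$ are homogeneous polynomials of degree $m$ in the real coordinates.

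\subsection{The Sign Index of a Hypercomplex Algebra}

In this subsection $\HH$ is non-degenerate, $A$ and $Y$ are convex cones, $1\in A$, and $Y$ has non-empty interior.

\begin{definition}[Obstruction and Sign Index]
An obstruction of degree $m$ is a non-zero $Q\in\mathcal{P}_m(\HH^N)$ such that
\begin{equation}\label{eq:obs}
\ip{Q(M_k\vy)}{\alpha\ii_k}\geq0\qquad\text{for all }\alpha\in A,\ \vy\in Y^N,\ k=0,\ldots,n .
\end{equation}
The set of degrees of the obstructions with $N=1$ is denoted by $\mathcal{D}(A,Y)$. The sign index of $\HH$ is $\kappa(\HH)=\min\mathcal{D}(\HH_+,\HH_+)$, where $\min\emptyset=\infty$.
\end{definition}

\begin{lemma}\label{lem:obs}
The following statements hold.
\begin{enumerate}
\item[(i)] If $Q\in\mathcal{P}_m(\HH^N)$ satisfies \eqref{eq:obs} with equality throughout, then $Q=0$. In particular, $\mathcal{D}(A,Y)=\emptyset$ when $A=-A$.
\item[(ii)] For every $N$, the degree of an obstruction belongs to $\mathcal{D}(A,Y)$.
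\item[(iii)] $\mathcal{D}(\HH_+,\HH_+)$ consists of all the integers $m\geq\kappa(\HH)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Taking $\alpha=1$ shows that $Q_k$ vanishes on $M_kY^N$, which has interior points.

(ii) Let $Q$ be an obstruction of degree $m$, and choose $\boldsymbol{v}\in\HH^N$ with $Q(\boldsymbol{v})\neq0$. Expand
\[
Q\big((u,\ldots,u)+t\boldsymbol{v}\big)=\sum_{j=0}^m t^jP_j(u),\qquad P_j\in\mathcal{P}_{m-j}(\HH).
\]
Since $P_m=Q(\boldsymbol{v})$, there is a least $j$ with $P_j\neq0$. If $y$ is interior to $Y$, then $(y,\ldots,y)+tM_k^{-1}\boldsymbol{v}\in Y^N$ for small $t$ of either sign. Hence
\[
t^j\ip{P_j(M_ky)}{\alpha\ii_k}+O(|t|^{j+1})\geq0 .
\]
The interior of $Y$ is dense in $Y$, so letting $t\downarrow0$ shows that $P_j$ satisfies \eqref{eq:obs}. If $j$ were odd, letting $t\uparrow0$ would give the reverse inequalities, contradicting (i). Thus $j$ is even, and $|u|^jP_j(u)$ is an obstruction of degree $m$ with $N=1$.

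(iii) For $y\in\HH_+$, the real part of $M_ky$ is $\ip{M_ky}{1}=y_k\geq0$. Therefore $u_0Q(u)$ is an obstruction whenever $Q$ is one. \qed
\end{proof}

For monomial algebras, the index is given by linear algebra over $\mathbb{F}_2$. The leading-term argument in the proof is familiar from the separation of semialgebraic sets by polynomials, where it appears in the theory of fans \cite{andradas}.

\begin{theorem}\label{thm:index}
Let $\HH$ be monomial with sign matrix $S$. Then $\kappa(\HH)$ is the least number of columns of $S$ whose sum over $\mathbb{F}_2$ equals a row of $S$ or the complement of a row of $S$. The empty sum is allowed, and $\kappa(\HH)=\infty$ if there is no such sum.
\end{theorem}

\begin{proof}
The set $M_k\HH_+$ is the orthant
\[
O_k=\{u\in\HH:(-1)^{S_{kb}}u_b\geq0\text{ for all }b\}.
\]
As $a$ varies, $\ii_a\ii_k$ runs through the elements $(-1)^{S_{ck}}\ii_c$, $c=0,\ldots,n$. Hence, for $N=1$ and $A=Y=\HH_+$, condition \eqref{eq:obs} reads
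\begin{equation}\label{eq:orthant}
(-1)^{S_{ck}}Q_c\geq0\ \text{ on }O_k,\qquad\text{for all }c,k .
\end{equation}

Let $Q$ be an obstruction of degree $m$ and fix $c$ with $Q_c\neq0$. Let $\lambda u_0^{\beta_0}\cdots u_n^{\beta_n}$ be the lexicographically leading term of $Q_c$, and write $\operatorname{sign}\lambda=(-1)^\gamma$. Along the curve $u_b=(-1)^{S_{kb}}t^{(m+1)^{n-b}}$, $t>0$, which lies in $O_k$, this term dominates all others as $t\to\infty$. Thus \eqref{eq:orthant} gives
\begin{equation}\label{eq:F2}
S_{ck}=\gamma+\sum_bS_{kb}\beta_b\quad\text{in }\mathbb{F}_2,\qquad\text{for all }k .
\end{equation}
So the columns with odd $\beta_b$, of which there are at most $m$, add up to row $c$ or to its complement.

Conversely, suppose that \eqref{eq:F2} holds for some $c$ and $\gamma$, with all $\beta_b\in\{0,1\}$. Then $Q(u)=(-1)^\gamma u_0^{\beta_0}\cdots u_n^{\beta_n}\,\ii_c$ satisfies \eqref{eq:orthant} and has degree $\sum_b\beta_b$. \qed
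\end{proof}

\begin{corollary}\label{cor:infinite}
The sign index is infinite for the Cayley--Dickson algebras of dimension at least four and for the Clifford algebras $C\ell_{p,q}$ with $p+q\geq2$.
\end{corollary}

\begin{proof}
It suffices to find a set $T$ of indices, of even cardinality, such that
\begin{equation}\label{eq:parity}
\sum_{k\in T}S_{kb}=0\ \text{ for all }b,\qquad\sum_{k\in T}S_{ck}=1\ \text{ for all }c .
\end{equation}
Indeed, summing \eqref{eq:F2} over $k\in T$ would then give $1=0$.

For a Cayley--Dickson algebra of dimension $D\geq4$, let $T$ contain all the indices. Column $0$ is zero. For $b\neq0$, the relation $\ii_a\ii_b=\pm\ii_k$ implies $\ii_k\ii_b=\mp\ii_a$. Hence column $b$ has $D/2$ ones, an even number. Row $0$ has $D-1$ ones. For $c\neq0$, the products of two units equal to $\pm\ii_c$ are $1\ii_c$, $\ii_c1$, and $D/2-1$ pairs $\ii_a\ii_b=-\ii_b\ii_a$. Hence row $c$ has $D/2-1$ ones. Both row counts are odd.

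For a Clifford algebra, let $T$ consist of the four $k\in\mathbb{F}_2^r$ with $k_s=0$ for $s>2$. An affine function of $k$ sums to zero over $T$, while $k_1k_2$ sums to one. Now $S_{kb}=F(k+b,b)$ is affine in $k$. On $T$, the entry $S_{ck}=F(c,k)+F(k,k)$ equals $k_1k_2$ plus a linear function of $k$. This proves \eqref{eq:parity}. \qed
\end{proof}

\begin{example}\label{ex:zero}
Apart from the quaternions, all the algebras of Example \ref{ex:small} have index $0$, because $S$ has a zero row. It is row $1$ for the complex numbers, row $3$ for the tessarines, and row $0$ in the other cases.
\end{example}

\begin{example}\label{ex:all}
Every integer $m\geq1$ is the index of a monomial algebra. Put $p=(m+1)^2$, with $g=1$ if $m=1$ and $g=-m$ if $m\geq2$. Then $g$ is invertible modulo $p$. Take the residues modulo $p$ as indices, and arrange them along the path $-1,0,1,\ldots,p-2$. Let column $0$ of $S$ be zero. For $t=1,\ldots,p-1$, let column $gt$ be the indicator of the edge $\{t-2,t-1\}$. The diagonal of $S$ is zero, since $(1-g)t$ is never congruent to $1$ or $2$ modulo $p$. Therefore
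\[
\ii_a\ii_b=(-1)^{S_{a+b,b}}\,\ii_{a+b}
\]
defines a monomial algebra with identity $\ii_0$ and sign matrix $S$.

The rows of the two end vertices contain a single one, so they are not sums of columns. Every other row is the indicator of a pair $\{gt,g(t+1)\}$ with $1\leq t\leq p-2$. The only set of edges with this sum is the segment that joins the pair. Its length is $m$ or $p-m>m$, and it is $m$ for $t=1$. Finally, the complement of a row has at least $p-2$ ones and needs at least $(p-2)/2\geq m$ columns. By Theorem \ref{thm:index}, the index is $m$.
\end{example}

The index depends on the basis, as do non-degeneracy and the split activation function. Except for $\HH=\RR$, changing one unit makes it infinite.

\begin{theorem}\label{thm:tilt}
Let $\HH$ be any non-degenerate algebra with $n\geq1$. For all small $\delta>0$, replacing $\ii_1$ by $\ii_1'=-1+\delta\ii_1$ gives a basis in which $\HH$ is non-degenerate and has infinite sign index.
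\end{theorem}

\begin{proof}
In \eqref{eq:obs}, the inner product serves only to identify $\HH$ with its dual. Changing it composes $Q$ with linear isomorphisms, so we may keep the original one. The new coordinates of $x$ are $x_0+x_1/\delta$, $x_1/\delta$, $x_2,\ldots,x_n$. Hence the new matrices are
\[
M_0'=(M_1+\delta M_0)/\delta,\qquad M_1'=M_1/\delta,\qquad M_k'=M_k\quad(k\geq2),
\]
and they are invertible for small $\delta$. The new non-negative cone contains the old cone $\HH_+$, because $\ii_1=(1+\ii_1')/\delta$.

Let $G$ be the interior of $\HH_+$ and fix $q\in G$. For small $\delta$ we have $(M_1+\delta M_0)q\in M_1G$, so the open set $U=M_0'G\cap M_1'G$ is not empty. We also have $-q\ii_1'=q-\delta q\ii_1\in G$. Suppose that $Q$ satisfies \eqref{eq:obs} in the new basis, and let $u\in U$. The case $k=0$ shows that the functional $\ip{Q(u)}{\cdot}$ is non-negative on $\HH_+$. The case $k=1$, $\alpha=q$ shows that it is non-positive at the interior point $-q\ii_1'$. Thus $Q(u)=0$ on $U$, and $Q=0$. \qed
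\end{proof}

\subsection{Universal Approximation with Weights in a Cone}

\begin{definition}[Restricted $\HH$MLP]
The class $\mathcal{H}_\psi(A,Y)$ consists of the networks \eqref{eq:hmlp} with $M\in\mathbb{N}$, $\alpha_i\in A$, $\vy_i\in Y^N$, and $\theta_i\in\HH$. The members of $\mathcal{H}_\psi(\HH_+,\HH_+)$ are called networks with non-negative weights.
\end{definition}

This class is the convex cone generated by the neurons
\begin{equation}\label{eq:neuron}
g(\vx)=\sum_{k=0}^n\psi\big(\ip{M_k\vy}{\vx}+\theta_k\big)\,\alpha\ii_k,\qquad\alpha\in A,\ \vy\in Y^N,
\end{equation}
where $\theta_0,\ldots,\theta_n\in\RR$ now denote the components of one bias.

The activation function matters only through the ranges of its distributional derivatives. For a smooth, compactly supported probability density $\varphi$ on $\RR$, put $\psi_\varphi(s)=\int\psi(s+t)\varphi(t)\,dt$. Let $J_m$ be the closure of the set of all numbers $\psi_\varphi^{(m)}(0)$. It is an interval, and translating $\varphi$ shows that it contains every value $\psi_\varphi^{(m)}(s)$. If $\psi$ is smooth, $J_m$ is the closure of $\psi^{(m)}(\RR)$. If $\psi$ is not a polynomial, no $J_m$ is a single point.

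\begin{definition}[Admissible Function]
A continuous non-polynomial function $\psi$ is admissible if each $J_m$, $m\geq0$, contains $0$ or is unbounded. The set of orders at which $\psi$ has a derivative of constant sign is
\[
\mathcal{S}(\psi)=\{m\geq0:J_m\subset[0,\infty)\text{ or }J_m\subset(-\infty,0]\}.
\]
\end{definition}

\begin{example}\label{ex:psi}
A non-zero continuous function with limit $0$ at $-\infty$ or at $+\infty$ is admissible. It is not a polynomial, and moving $\varphi$ towards that end gives $0\in J_m$. This covers every $\psi$ in Theorem \ref{thm:source}. The set $\mathcal{S}(\psi)$ is $\{0,1\}$ for the logistic function and $\{0,\ldots,p+1\}$ for $\relu^p$ with an integer $p\geq1$. For the exponential function it contains every $m\geq0$.
\end{example}

The next criterion requires neither non-degeneracy nor admissibility.

\begin{lemma}\label{lem:criterion}
Let $\HH$ be any hypercomplex algebra, $A$ and $Y$ any cones, $\psi$ any continuous function, and $N\geq1$. Consider the following condition on $Q\in\mathcal{P}_m(\HH^N)$:
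\begin{equation}\label{eq:criterion}
\sum_{k=0}^nc_k\ip{Q(M_k\vy)}{\alpha\ii_k}\geq0\qquad\text{for all }c\in J_m^{n+1},\ \alpha\in A,\ \vy\in Y^N .
\end{equation}
If for every $m\geq0$ it holds only for $Q=0$, then $\mathcal{H}_\psi(A,Y)$ is dense in $\mathcal{C}(K)$ for every compact $K\subset\HH^N$. Otherwise, the class is not dense for any compact $K$ with non-empty interior.
\end{lemma}

\begin{proof}
Suppose that the class is not dense in some $\mathcal{C}(K)$. Since it is a convex cone, the Hahn--Banach and Riesz theorems give a non-zero $\HH$-valued measure $\mu$ on $K$ with $\int\ip{g}{d\mu}\geq0$ for every neuron $g$. Powers of linear forms span the polynomials, which are dense. Hence there is a least $m\geq0$ for which
\[
Q(\vu)=\int_K\ip{\vu}{\vx}^m\,d\mu(\vx)
\]
is not identically zero. Replace $\vy$ by $t\vy$ in \eqref{eq:neuron}, where $t>0$, and average each $\theta_k$ against its own density $\varphi_k$. We obtain
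\[
\sum_{k=0}^n\int_K\psi_{\varphi_k}\big(t\ip{M_k\vy}{\vx}\big)\,\ip{\alpha\ii_k}{d\mu(\vx)}\geq0 .
\]
In the Taylor expansion at $t=0$, the terms of order less than $m$ vanish by the choice of $m$. Therefore
\[
\frac{t^m}{m!}\sum_{k=0}^n\psi_{\varphi_k}^{(m)}(0)\,\ip{Q(M_k\vy)}{\alpha\ii_k}+O(t^{m+1})\geq0 .
\]
Dividing by $t^m$, letting $t\downarrow0$, and varying the $\varphi_k$ gives \eqref{eq:criterion}.

Conversely, let $Q\neq0$ satisfy \eqref{eq:criterion}. Choose a non-zero smooth function $\chi\geq0$ supported in the interior of $K$, and define a continuous functional on $\mathcal{C}(K)$ by
\[
\Lambda(f)=(-1)^m\sum_{l=0}^n\int f_l(\vx)\,\big(Q_l(\partial)\chi\big)(\vx)\,d\vx .
\]
It is not zero, since the Fourier transform shows that $Q_l(\partial)\chi\neq0$ whenever $Q_l\neq0$. Let $g_\varphi$ be the neuron \eqref{eq:neuron} with $\psi_\varphi$ in place of $\psi$. Integration by parts and \eqref{eq:criterion} give
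\[
\Lambda(g_\varphi)=\int\chi(\vx)\sum_{k=0}^n\psi_\varphi^{(m)}\big(\ip{M_k\vy}{\vx}+\theta_k\big)\ip{Q(M_k\vy)}{\alpha\ii_k}\,d\vx\geq0 .
\]
As the support of $\varphi$ shrinks to $0$, we have $g_\varphi\to g$ uniformly on $K$. Thus the whole class lies in the closed half-space $\{\Lambda\geq0\}$. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\HH$ be a non-degenerate hypercomplex algebra and let $\psi$ be admissible. Let $A,Y\subset\HH$ be convex cones such that $1\in A$ and $Y$ has non-empty interior. The following are equivalent.
\begin{enumerate}
\item[(a)] $\mathcal{H}_\psi(A,Y)$ is dense in $\mathcal{C}(K)$ for every $N$ and every compact $K\subset\HH^N$.
\item[(b)] $\mathcal{H}_\psi(A,Y)$ is dense in $\mathcal{C}(K)$ for some $N$ and some compact $K\subset\HH^N$ with non-empty interior.
\item[(c)] $\mathcal{S}(\psi)\cap\mathcal{D}(A,Y)=\emptyset$.
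\end{enumerate}
In particular, the networks with non-negative weights satisfy (a) if and only if $m<\kappa(\HH)$ for every $m\in\mathcal{S}(\psi)$.
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Suppose that $m\in\mathcal{S}(\psi)$ and that $P\in\mathcal{P}_m(\HH)$ is an obstruction. Regard $P$ as a function of the first entry of $\vu\in\HH^N$. Then $P$ or $-P$ satisfies \eqref{eq:criterion}, according to the sign of $J_m$. By Lemma \ref{lem:criterion}, (b) fails. Hence (b) implies (c).

Now suppose that (a) fails. Lemma \ref{lem:criterion} gives $N$, $m$, and a non-zero $Q\in\mathcal{P}_m(\HH^N)$ satisfying \eqref{eq:criterion}. If $m\notin\mathcal{S}(\psi)$, then $J_m^{n+1}$ is a neighborhood of the origin. All the numbers $\ip{Q(M_k\vy)}{\alpha\ii_k}$ must then vanish, which contradicts Lemma \ref{lem:obs}(i). Thus $m\in\mathcal{S}(\psi)$.

Replacing $(Q,J_m)$ by $(-Q,-J_m)$ if necessary, assume that $J_m\subset[0,\infty)$. By admissibility, $J_m$ has elements $a\geq0$ and $b>0$ with $a/b$ arbitrarily small. In \eqref{eq:criterion}, take $c_k=b$ and $c_l=a$ for $l\neq k$, divide by $b$, and let $a/b\to0$. This gives \eqref{eq:obs}, so $m\in\mathcal{D}(A,Y)$ by Lemma \ref{lem:obs}(ii), and (c) fails. The last assertion follows from Lemma \ref{lem:obs}(iii). \qed
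\end{proof}

For $A=Y=\HH$, the set $\mathcal{D}(A,Y)$ is empty, and we recover Theorem \ref{thm:source}. The choice $A=\RR$ gives the version with real output weights. For non-negative weights, Corollary \ref{cor:infinite} and Theorem \ref{thm:tilt} yield the following.

\begin{corollary}\label{cor:main}
Let $\HH$ be one of the following algebras:
\begin{enumerate}
\item[(i)] the quaternions, the octonions, or a higher Cayley--Dickson algebra;
\item[(ii)] a Clifford algebra $C\ell_{p,q}$ with $p+q\geq2$, in the basis of Example \ref{ex:Cl};
\item[(iii)] any non-degenerate algebra other than $\RR$, in the basis of Theorem \ref{thm:tilt}.
\end{enumerate}
Let $\psi$ be admissible, $K\subset\HH^N$ compact, $f\in\mathcal{C}(K)$, and $\epsilon>0$. Then there is a network \eqref{eq:hmlp}, all of whose hidden and output weights have non-negative components, such that $|f(\vx)-\mathcal{N}(\vx)|<\epsilon$ for all $\vx\in K$.
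\end{corollary}

In contrast, on the algebras of index $0$ in Example \ref{ex:zero}, neither $\relu$ nor the logistic function is universal with non-negative weights. Example \ref{ex:all} supplies every intermediate behavior. With index $2$ the logistic function is universal and $\relu$ is not, and with index $p+2$ the function $\relu^p$ is universal and $\relu^{p+1}$ is not.

\begin{remark}
The hypotheses of Corollary \ref{cor:main} are sharp in three respects, already for quaternions.

First, the cone of hidden weights cannot be shrunk into its interior. Let $Y$ be a closed convex cone with interior points such that $Y\setminus\{0\}$ lies in the interior of $\HH_+$. The rows of \eqref{eq:Squat} are distinct, so the four compact sets $M_kY\cap\{u_0=1\}$ are disjoint. By the Weierstrass theorem, there are polynomials $Q_c$ with sign $(-1)^{S_{ck}}$ on the $k$th set. Homogenizing them to a common degree gives an obstruction for $(\HH_+,Y)$. Hence the admissible function $\psi(t)=e^t$ is not universal.

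Second, the biases cannot be made non-negative as well. If they are, every split $\relu$ network is affine on the inputs with non-negative real entries.

Third, admissibility cannot be dropped. Let $q=1+\ii_1+\ii_2+\ii_3$, so that $\ip{q^2}{\ii_aq}=4$ for all $a$. If $\psi$ is the logistic function plus a large constant, then every network with non-negative weights satisfies $\ip{q^2}{\mathcal{N}}\geq0$.
\end{remark}

\begin{remark}
The leaky ReLU $\psi(t)=\max(t,\lambda t)$, $0<\lambda<1$, violates admissibility only at $m=1$, where $J_1=[\lambda,1]$. Corollary \ref{cor:main} still holds for it when $\HH$ is associative. Indeed, let $Q$ of degree $1$ satisfy \eqref{eq:criterion}, and take $c=(s,\ldots,s)$ with $\lambda<s<1$. The left side of \eqref{eq:criterion} is then $s\sum_lQ_l(\partial)f_l$, where $f(\vx)=\alpha(\vy^T\cdot\vx)=(\alpha\vy)^T\cdot\vx$. It is therefore a linear function of $\alpha\vy$. Since $\kappa(\HH)>0$, no non-zero linear form is non-negative on all the products $\ii_a\ii_b$. Taking $\vy$ with one non-zero entry at a time shows that this linear function is zero. The left side of \eqref{eq:criterion} is thus a linear function of $c$ that attains its minimum at an interior point of $J_1^{n+1}$. All its coefficients vanish, and $Q=0$ by Lemma \ref{lem:obs}(i). The other degrees are handled as in Theorem \ref{thm:main}.
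\end{remark}

\subsection{The Number of Hidden Neurons}

For smooth activation functions, the restricted networks attain the rate of \cite{mhaskar}. The finite differences used there have coefficients of both signs, so we replace them by a convexity argument.

\begin{theorem}\label{thm:rate}
In the setting of Theorem \ref{thm:main}, assume that (c) holds and that $\psi$ is infinitely differentiable. Let $d=(n+1)N$, let $K=[-1,1]^d\subset\HH^N$, and let $r\geq1$ be an integer. For every $f\in C^r(K,\HH)$ and every $M\geq1$, there is an $\mathcal{N}\in\mathcal{H}_\psi(A,Y)$ with at most $M$ hidden neurons such that
\[
\|f-\mathcal{N}\|_K\leq C\,M^{-r/d}\,\|f\|_{C^r},
\]
where $C$ depends only on $n$, $N$, and $r$.
\end{theorem}

\begin{proof}
Let $\Pi_m$ be the space of $\HH$-valued polynomials of degree at most $m$ on $\HH^N$. Its dimension is $D_m=(n+1)\binom{m+d}{d}$. For a neuron $g$, let $Tg\in\Pi_m$ be its Taylor polynomial at the origin.

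We claim that the $Tg$ generate $\Pi_m$ as a convex cone. Otherwise, some non-zero linear functional $\ell$ satisfies $\ell(Tg)\geq0$ for all $g$. Let $j$ be the least degree such that $\ell$ does not vanish on $\mathcal{P}_j(\HH^N)$. The formula $\ip{Q(\vu)}{v}=\ell\big(\ip{\vu}{\cdot}^jv\big)$, $v\in\HH$, defines a non-zero $Q\in\mathcal{P}_j(\HH^N)$. Replacing $\vy$ by $t\vy$, dividing by $t^j$, and letting $t\downarrow0$, we get
\[
\sum_{k=0}^n\psi^{(j)}(\theta_k)\,\ip{Q(M_k\vy)}{\alpha\ii_k}\geq0
\]
for all $\theta_k$, $\alpha$, and $\vy$. This implies \eqref{eq:criterion} in degree $j$, which is impossible by Lemma \ref{lem:criterion} and Theorem \ref{thm:main}(a).

Apply the claim to the elements of a basis of $\Pi_m$ and to their negatives. We obtain finitely many neurons $g_1,\ldots,g_L$ whose Taylor polynomials generate $\Pi_m$ as a convex cone. By Carath\'eodory's theorem for cones, each $P\in\Pi_m$ equals $\sum_i\lambda_iTg_i$, where $\lambda_i\geq0$ and the $Tg_i$ with $\lambda_i>0$ are linearly independent. At most $D_m$ coefficients are non-zero. As there are finitely many independent subfamilies, $\sum_i\lambda_i\leq C'\|P\|_K$ with $C'$ independent of $P$.

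Fix $P$ and apply this to $P(\cdot/t)$ for $0<t<1$. The coefficients $\lambda_i(t)$ are $O(t^{-m})$, while $g_i(t\vx)-(Tg_i)(t\vx)=O(t^{m+1})$ uniformly on $K$. Hence
\[
\sum_i\lambda_i(t)\,g_i(t\vx)=P(\vx)+O(t)\qquad\text{on }K .
\]
The left side belongs to $\mathcal{H}_\psi(A,Y)$, because $A$ and $Y$ are cones. Thus every $P\in\Pi_m$ is a uniform limit of restricted networks with at most $D_m$ neurons.

By the multivariate Jackson theorem (see \cite{mhaskar,pinkus99}), for $m\geq1$ there is a $P\in\Pi_m$ with $\|f-P\|_K\leq C''m^{-r}\|f\|_{C^r}$, where $C''$ depends only on $n$, $N$, and $r$. If $M\geq D_1$, take the largest $m$ with $D_m\leq M$, which is at least a constant multiple of $M^{1/d}$. If $M<D_1$, the zero network suffices. \qed
\end{proof}

Each component of an $\HH$MLP with $M$ neurons is a real-valued network with $(n+1)M$ neurons. By the lower bound of \cite{maiorov} recalled in Section \ref{sec:literature}, unrestricted weights can therefore improve this rate for the logistic function by at most a logarithmic factor.

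\section{Concluding Remarks}\label{sec:conclusion}

We have extended the universal approximation theorem of Vital, Vieira, and Valle to a necessary and sufficient condition for networks whose weights lie in convex cones. Universality fails exactly when the multiplication table admits a polynomial obstruction in a degree at which the activation function has a derivative of constant sign. Three consequences stand out.
\begin{enumerate}
\item Quaternion, octonion, and non-commutative $C\ell_{p,q}$-valued networks need no negative weights, for any of the activation functions in Theorem \ref{thm:source}. After a change of one unit, the same holds for every non-degenerate algebra except $\RR$.
\item Algebras that Theorem \ref{thm:source} treats alike are separated by their sign index. Quaternions and tessarines lie at opposite ends of a scale on which every value occurs.
\item For smooth activation functions, restricted networks that are universal retain the rate $M^{-r/d}$.
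\end{enumerate}
The construction behind the rate uses large output weights and does not apply to $\relu$. We leave open how many neurons a split $\relu$ network with non-negative weights needs for a given accuracy.

\begin{thebibliography}{99}

\bibitem{albuquerque}
Albuquerque, H., Majid, S.: Clifford algebras obtained by twisting of group algebras. Journal of Pure and Applied Algebra \textbf{171}, 133--148 (2002)

\bibitem{andradas}
Andradas, C., Br\"ocker, L., Ruiz, J.M.: Constructible Sets in Real Geometry. Springer (1996)

\bibitem{arena97}
Arena, P., Fortuna, L., Muscato, G., Xibilia, M.G.: Multilayer perceptrons to approximate quaternion valued functions. Neural Networks \textbf{10}(2), 335--342 (1997)

\bibitem{arena98}
Arena, P., Fortuna, L., Muscato, G., Xibilia, M.G.: Neural Networks in Multidimensional Domains. Springer (1998)

\bibitem{buchholz}
Buchholz, S., Sommer, G.: Clifford algebra multilayer perceptrons. In: Geometric Computing with Clifford Algebras, pp. 315--334. Springer (2001)

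\bibitem{chorowski}
Chorowski, J., Zurada, J.M.: Learning understandable neural networks with nonnegative weight constraints. IEEE Transactions on Neural Networks and Learning Systems \textbf{26}(1), 62--69 (2015)

\bibitem{cybenko}
Cybenko, G.: Approximation by superpositions of a sigmoidal function. Mathematics of Control, Signals and Systems \textbf{2}(4), 303--314 (1989)

\bibitem{daniels}
Daniels, H., Velikova, M.: Monotone and partially monotone neural networks. IEEE Transactions on Neural Networks \textbf{21}(6), 906--917 (2010)

\bibitem{kantor}
Kantor, I.L., Solodovnikov, A.S.: Hypercomplex Numbers: An Elementary Introduction to Algebras. Springer (1989)

\bibitem{leshno}
Leshno, M., Lin, V.Y., Pinkus, A., Schocken, S.: Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks \textbf{6}(6), 861--867 (1993)

\bibitem{maiorov}
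Maiorov, V.E., Meir, R.: On the near optimality of the stochastic approximation of smooth functions by neural networks. Advances in Computational Mathematics \textbf{13}, 79--103 (2000)

\bibitem{mhaskar}
Mhaskar, H.N.: Neural networks for optimal approximation of smooth and analytic functions. Neural Computation \textbf{8}(1), 164--177 (1996)

\bibitem{pinkus96}
Pinkus, A.: TDI-subspaces of $C(\mathbb{R}^d)$ and some density problems from neural networks. Journal of Approximation Theory \textbf{85}, 269--287 (1996)

\bibitem{pinkus99}
Pinkus, A.: Approximation theory of the MLP model in neural networks. Acta Numerica \textbf{8}, 143--195 (1999)

\bibitem{schafer}
Schafer, R.D.: On the algebras formed by the Cayley--Dickson process. American Journal of Mathematics \textbf{76}, 435--446 (1954)

\bibitem{valle}
Valle, M.E., Vital, W.L., Vieira, G.: Universal approximation theorem for vector- and hypercomplex-valued neural networks. Neural Networks \textbf{180}, 106632 (2024)

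\bibitem{ghost}
Vieira Neto, G., Valle, M.E.: Ghost features and spooky transfer learning for hypercomplex-valued neural networks. arXiv:2608.07735 (2026)

\bibitem{vital}
Vital, W.L., Vieira, G., Valle, M.E.: Extending the universal approximation theorem for a broad class of hypercomplex-valued neural networks. Lecture Notes in Computer Science, vol. 13654, pp. 646--660. Springer (2022). arXiv:2209.02456

\bibitem{voigtlaender}
Voigtlaender, F.: The universal approximation theorem for complex-valued neural networks. Applied and Computational Harmonic Analysis \textbf{64}, 33--61 (2023)

\bibitem{wang}
Wang, Q., Powell, M.A., Geisa, A., Bridgeford, E., Priebe, C.E., Vogelstein, J.T.: Why do networks have inhibitory/negative connections? In: IEEE/CVF International Conference on Computer Vision (2023)

\end{thebibliography}
\end{document}
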